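# Optimal error bounds for ensemble equivalence on the most probable energy shell

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how far the micro-canonical ensemble on the most probable energy shell of width $\Delta$ can deviate from the canonical ensemble. For $n$ quantum spins at high temperature, with few-body and possibly long-range interactions, Kuwahara and Saito bounded the deviation per spin by $[n^{-1}\log(n^{3/2}/\Delta)]^{1/2}$.

First, we show that a nearest-neighbor spin-$1/2$ chain attains this bound, capped at one, up to a constant factor. This holds at any fixed temperature and for every width below a fixed inverse power of $n$. The chain is inhomogeneous, and one of its bonds is tuned to $\Delta$.

Second, above a threshold temperature and for all $\Delta\le1/\beta$, we prove that the worst-case deviation has the exact order $\min\{1,[n^{-1}\log(2+1/\Delta)]^{1/2}\}$. Thus the factor $n^{3/2}$ can be removed from the logarithm, and the rate admits no further improvement.

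Third, for classical systems and observables of bounded degree at high temperature, the deviation remains $O(n^{-1/2})$ down to $\Delta=\exp(-n^{1/7})$. In this range of widths, the behavior of our chain has no classical short-range counterpart.

**Keywords:** ensemble equivalence, energy shell, weak eigenstate thermalization, lower bounds, long-range interactions

## 1. Introduction

The canonical and micro-canonical ensembles are expected to give the same averages in a large system. In a finite system they differ, and the difference depends on the number of spins $n$ and the width $\Delta$ of the energy shell. Narrow shells are of particular interest because they interpolate between thermodynamics and the eigenstate thermalization hypothesis (ETH).

Brandão and Cramer obtained finite-size bounds under the assumption of clustering [2]. A narrow shell at a prescribed energy may be empty, so Tasaki placed the shell where its Boltzmann weight is largest [3]. For this *most probable shell* he obtained an error $O(n^{-1/4+\epsilon})$ at fixed width in short-range systems. Kuwahara and Saito adopted the same prescription [1, 4]. At high temperature, and with long-range interactions allowed, their bound on the error per spin is

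$$
O\Big(\big[n^{-1}\log(n^{3/2}/\Delta)\big]^{1/2}\Big)\qquad(\Delta\le 1/\beta).\tag{1}
$$

They bounded the variance in the weak ETH by the square of (1). Later treatments use optimal transport [5, 6] or other cluster expansions [7]; see also the review [8]. To our knowledge, (1) has remained the best general rate.

Much less is known from below. Sharp finite-size estimates exist for special models, such as non-interacting spins [9] and individual free-fermion eigenstates [11]. A weak-ETH variance of order $1/n$ has been observed numerically [10]. Ref. [1] argues from the failure of the ETH in integrable models that widths below $e^{-O(n)}$ should be out of reach. That argument does not decide whether equivalence can fail at $\Delta=e^{-an}$ for *every* $a>0$, nor whether the error must grow at intermediate widths.

We therefore ask three questions: i) is the dependence on $\Delta$ in (1) necessary, ii) is the logarithm of $n$ necessary, and iii) which systems can attain the worst case? Our findings, all for the most probable shell, are as follows.

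1. For $\Delta\le n^{-C_0}$, an inhomogeneous nearest-neighbor quantum chain, depending on $n$, $\Delta$ and $\beta$, attains (1) capped at one. Adding one three-spin term attains the weak-ETH bound (Theorem 1).
2. Above a threshold temperature, $n^{3/2}/\Delta$ in (1) can be replaced by $2+1/\Delta$. The resulting bound, capped at one, is optimal at every width (Theorem 2). At fixed width, the worst-case error is of order exactly $n^{-1/2}$.
3. Classical systems and observables of bounded degree at high temperature have error $O(n^{-1/2})$ for all $\Delta\ge\exp(-n^{1/7})$ (Theorem 3). At $\Delta=\exp(-n^{1/7})$, our quantum chain has error at least of order $n^{-3/7}$.

The chain consists of two free-fermion segments joined by a weak bond. The bond splits the degenerate levels very finely, except in one sector of atypical magnetization, where the splitting vanishes to first order. This sector is rare in the Gibbs state. However, its levels stay together, and so it supplies almost all states of the most probable shell.

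Section 2 states the results. Section 3 derives Theorems 2 and 3 from estimates on tilted energy distributions. Section 4 discusses the scope of the results, and Section 5 constructs the chain. Three propositions are proved in the Appendices.

## 2. Setup and main results

We consider $n\ge2$ spins of local dimension $d$. We call an operator *$(k,g)$-local* if it has the form

$$
H=\sum_{0<|X|\le k}h_X,\qquad \sum_{X\ni v}\|h_X\|\le g\quad\text{for every spin }v,
$$

where $h_X$ is Hermitian and supported on $X$. No restriction is placed on the range of the interaction. Both the Hamiltonian $H$ and the observable $F=\sum_Xf_X$ are of this form.

Let $\langle\cdot\rangle_\beta$ be the canonical average and $Z=\operatorname{tr}e^{-\beta H}$. Let $\mathcal N_{U,\Delta}$ be the number of eigenstates with energy in $(U-\Delta,U]$, and let $\langle\cdot\rangle_{U,\Delta}$ be the uniform average over them. Following the proof in [1], we set

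$$
\delta:=\min(\Delta,1/\beta),\qquad \mathcal W(U):=e^{-\beta U}\mathcal N_{U,\delta}.
$$

We call $(U-\Delta,U]$ a *most probable shell* if $U$ maximizes $\mathcal W$ over $\delta\mathbb Z$. All our statements hold for every maximizer.

We study the error, the weak-ETH variance, and the root-mean-square deviation:

$$
\varepsilon:=\frac1n\big|\langle F\rangle_{U,\Delta}-\langle F\rangle_\beta\big|,
\qquad
\mathcal V:=\frac1{n^2\mathcal N_{U,\Delta}}\sum_{E\in(U-\Delta,U]}\big(\langle E|F|E\rangle-\langle F\rangle_{U,\Delta}\big)^2,
$$

$$
\mathcal R:=\frac1n\big\langle\tilde F^2\big\rangle_{U,\Delta}^{1/2},\qquad\tilde F:=F-\langle F\rangle_\beta .
$$

Since $\langle E|\tilde F|E\rangle^2\le\langle E|\tilde F^2|E\rangle$, we have $\varepsilon^2+\mathcal V\le\mathcal R^2$. The relevant rate is

$$
r_n(\delta):=\min\Big\{1,\sqrt{n^{-1}\log(2+1/\delta)}\Big\}.
$$

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the parameters named in the theorem under consideration.

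Our main result is the following lower bound, which is proved in Section 5.

**Theorem 1.** *For every $\beta_*>0$ there are constants $c,C_0,n_0$ such that the following holds whenever $0\le\beta\le\beta_*$, $n\ge n_0$ and $0<\Delta\le n^{-C_0}$.*

*(a) There is a $(2,4)$-local nearest-neighbor chain of $n$ spins $1/2$ for which the number $F$ of up spins in a segment satisfies, on every most probable shell,*

$$
\varepsilon\ge c\,r_n(\Delta).
$$

*(b) If one term may act on three consecutive spins, there is such a chain that conserves $F$ and satisfies $\mathcal V\ge c\,r_n(\Delta)^2$ on every most probable shell, in every joint eigenbasis of $H$ and $F$.*

In this range, $\log(n^{3/2}/\Delta)$ and $\log(1/\Delta)$ have the same order. Hence Corollaries 3 and 4 of [1] are both optimal there in the Gaussian case. For wider shells the rate (1) can be improved, and the next theorem says by how much.

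**Theorem 2.** *(a) There are $\beta_0>0$ and $C$, depending only on $d,k,g$, such that for all $(k,g)$-local $H$ and $F$, all $0\le\beta\le\beta_0$ and all $\Delta>0$, every most probable shell satisfies*

$$
\mathcal R\le C\,r_n(\delta).
$$

*(b) There are absolute constants $c,n_0$ with the following property. For all $0\le\beta\le1/16$, $n\ge n_0$ and $\Delta>0$, some $(2,4)$-local $H$ and $F$ on $n$ spins $1/2$ satisfy $\varepsilon\ge c\,r_n(\delta)$ on every most probable shell.*

Combining the two parts gives the following.

**Corollary 1.** *Fix $d=2$, $k\ge2$, $g\ge4$ and $0\le\beta\le\min(\beta_0,1/16)$. For large $n$, the supremum of $\varepsilon$ over all $(k,g)$-local $H,F$ and their most probable shells is $\Theta(r_n(\delta))$. In particular, it tends to zero along a sequence of widths $\Delta_n\le1$ if and only if $\log(1/\Delta_n)=o(n)$.*

The last theorem concerns classical short-range systems.

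**Theorem 3.** *Suppose that all $h_X$ and $f_X$ are diagonal in one product basis, and that each spin shares a nonzero term of $H$ or $F$ with at most $D$ other spins, where $D\ge1$. There are $\beta_1>0$ and $C$, depending only on $d,D,g$, such that for $0\le\beta\le\beta_1$ and all $\Delta>0$, every most probable shell satisfies*

$$
\mathcal R\le C\Big(\frac1{\sqrt n}+\frac{t^3\log n}{n}\Big),\qquad t:=\log\big[n(2+1/\delta)\big].
$$

*In particular, $\mathcal R=O(n^{-1/2})$ for $\Delta\ge\exp(-n^{1/7})$.*

*Remark.* The proofs of Theorems 1, 2(a) and 3 use only that $\mathcal W(U)\ge\max_{\delta\mathbb Z}\mathcal W$. They therefore also cover the convention of [3], in which $U$ maximizes $\mathcal W$ over all real numbers.

## 3. Tilted energy distributions and the optimal rate

The factor $n^{3/2}$ in (1) enters through a comparison of one shell with the whole Gibbs state. We instead compare the weight of a shell before and after tilting by $e^{\lambda F}$. The spread of the energy then cancels between the two weights.

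For real $\lambda$, let $\pi_\lambda$ be the probability distribution of the energy in which the eigenstate $|E\rangle$ has weight

$$
\frac{e^{-\beta E}\langle E|e^{\lambda F}|E\rangle}{Z\langle e^{\lambda F}\rangle_\beta}.
$$

Define $Q(\lambda):=\sup_u\pi_\lambda((u-\delta,u])$.

**Lemma 1.** *For every $\lambda>0$,*

$$
n\mathcal R\le\frac1\lambda\max_\pm\log\Big[8e\,\frac{Q(\pm\lambda)}{Q(0)}\,\langle e^{\pm\lambda\tilde F}\rangle_\beta\Big].
$$

*Proof.* An interval of length $\delta$ is covered by two cells of the grid $\delta\mathbb Z$. Some cell therefore has $\pi_0$-weight at least $Q(0)/2$. Since $\beta\delta\le1$, we obtain $\mathcal W(U)\ge ZQ(0)/(2e)$, and hence

$$
\mathcal N_{U,\Delta}\ge e^{\beta U}ZQ(0)/(2e).
$$

Next, cut the shell into intervals of length $\delta$, starting from the top. Either there is only one interval, or $\beta\delta=1$. In both cases,

$$
\sum_{E\in(U-\Delta,U]}\langle E|e^{\lambda F}|E\rangle
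\le Z\langle e^{\lambda F}\rangle_\beta\,e^{\beta U}Q(\lambda)\sum_{j\ge0}e^{-j}.
$$

Dividing gives $\langle e^{\lambda\tilde F}\rangle_{U,\Delta}\le4e\,[Q(\lambda)/Q(0)]\langle e^{\lambda\tilde F}\rangle_\beta$, and likewise for $-\lambda$. Finally, $x\mapsto\cosh\sqrt x$ is convex, so

$$
\tfrac12e^{\lambda n\mathcal R}\le\cosh(\lambda n\mathcal R)\le\langle\cosh\lambda\tilde F\rangle_{U,\Delta}.\qquad\square
$$

Let $\tau$ be the normalized trace, and put

$$
\Omega(z,w):=\log\tau\big(e^{-zH}e^{wF}\big),\qquad s^2:=\tau(H^2)-\tau(H)^2 .
$$

We use three propositions, proved in Appendices A, B and C.

**Proposition 1.** *There is $r_0=r_0(k,g)>0$ such that $\Omega$ is analytic and $|\Omega|\le n$ for complex $|z|,|w|\le r_0$.*

Estimates of this kind are known [1, 7]. We include a short proof because a gap in the original convergence argument has been reported; see [7]. By Cauchy's estimate, Proposition 1 gives the Gaussian bound

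$$
\log\langle e^{\lambda\tilde F}\rangle_\beta\le Cn\lambda^2\qquad(\beta,|\lambda|\le r_0/2).\tag{2}
$$

**Proposition 2.** *There is $r_1=r_1(d,k,g)\in(0,r_0/2]$ such that $\Omega(x,0)+x\tau(H)\le Cs^2x^2$ for real $|x|\le r_1$.*

It matters that this bound contains the actual variance $s^2$, which can be much smaller than $n$ in a long-range system.

**Proposition 3.** *Under the assumptions of Theorem 3, there is $\beta_1\in(0,\min(1,r_0/2)]$ such that, for $\beta,|\lambda|\le\beta_1$,*

$$
Q(\lambda)\le C\,Q(0)\exp\big(C|\lambda|\,t^3\log n\big).
$$

*Proof of Theorem 3.* Insert (2) and Proposition 3 into Lemma 1, with $\lambda=\beta_1/\sqrt n$. $\square$

### 3.1. Proof of Theorem 2(a)

Write $v(z,\lambda):=\partial_z^2\Omega(z,\lambda)$. For real $\lambda$, the function $e^{\Omega(z,\lambda)}$ is the Laplace transform of a positive measure. Consequently $v\ge0$ for real $z$, and

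$$
\operatorname{Re}\Omega(z,\lambda)\le\Omega(\operatorname{Re}z,\lambda).
$$

This inequality is also central to the central limit theorems of [16]. Together with the Borel–Carathéodory and Cauchy inequalities, it gives the following implication for fixed $r\le r_0$.

> $(*)$ If $\Omega(x,\lambda)-\Omega(0,\lambda)-x\,\partial_z\Omega(0,\lambda)\le A$ for real $|x|\le r$, then $|v|$ and $|\partial_zv|$ are at most $C_rA$ for complex $|z|\le r/2$.

Proposition 2 and $(*)$ give $v(x,0)\le Cs^2$ for $|x|\le r_1/2$. Also, $v(0,0)=s^2$.

We next vary $\lambda$. For real $|x|,|\lambda|\le r_0/2$, Proposition 1 gives $0\le v\le Cn$ and $|\partial_\lambda^2v|\le Cn$. Hence, for $|\lambda|,|h|\le r_0/4$,

$$
0\le v(x,\lambda+h)\le v(x,\lambda)+h\,\partial_\lambda v(x,\lambda)+Cnh^2.
$$

Taking $h=\pm c\sqrt{v/n}$ shows that $|\partial_\lambda v|\le C\sqrt{nv}$. This also holds where $v=0$, since such a point is a minimum. Integration yields

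$$
\big|\sqrt{v(x,\lambda)}-\sqrt{v(x,0)}\big|\le C_1\sqrt n\,|\lambda|\qquad(|\lambda|\le r_0/4).\tag{3}
$$

Let $0<|\lambda|\le r_0/4$, and suppose first that $s\ge2C_1\sqrt n|\lambda|$. By (3), $v(0,\lambda)\ge s^2/4$ and $v(x,\lambda)\le Cs^2$ for $|x|\le r_1/2$. A second application of $(*)$ gives $|\partial_zv(z,\lambda)|\le Cs^2$ for $|z|\le r_1/4$. We can therefore fix $\beta_0\le r_1/8$, depending only on $d,k,g$, such that

$$
\operatorname{Re}v(z,\lambda)\ge s^2/8\qquad(|z|\le2\beta_0).
$$

The characteristic function of $\pi_\lambda$ is $\hat\pi_\lambda(\xi)=\exp[\Omega(\beta-i\xi,\lambda)-\Omega(\beta,\lambda)]$. Integrating twice in $\xi$ gives

$$
|\hat\pi_\lambda(\xi)|\le e^{-s^2\xi^2/16}\qquad(\beta,|\xi|\le\beta_0).
$$

Esseen's inequality [14] states that, for any probability distribution $\pi$ and any $a>0$, an interval of length $\delta$ has weight at most $2\max(\delta,1/a)\int_{-a}^a|\hat\pi|$. Thus

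$$
Q(\lambda)\le C\min\{1,(1+\delta)/s\}.
$$

On the other hand, $\pi_0$ has variance $v(\beta,0)\le Cs^2$. For every value of $s$, Chebyshev's inequality gives

$$
Q(0)\ge c\,\delta/(\delta+s).\tag{4}
$$

Therefore $Q(\lambda)/Q(0)\le C(2+1/\delta)$.

If instead $s<2C_1\sqrt n|\lambda|$, then (4) and $Q(\lambda)\le1$ give $Q(\lambda)/Q(0)\le C(1+\sqrt n|\lambda|/\delta)$. In both cases,

$$
\log\frac{Q(\lambda)}{Q(0)}\le C\big[\log(2+1/\delta)+n\lambda^2\big].
$$

Lemma 1 and (2) now imply $n\mathcal R\le C[\lambda^{-1}\log(2+1/\delta)+n\lambda]$ for $0<\lambda\le r_0/4$. If $r_n(\delta)<1$, we take $\lambda=r_0\,r_n(\delta)/4$. Otherwise we use the trivial bound $\mathcal R\le2g$. $\square$

### 3.2. Proof of Theorem 2(b)

Theorem 1 with $\beta_*=1/16$ covers $\delta\le n^{-C_0}$. For larger widths we use classical examples. Put

$$
G:=n^{-1/2}\sum_v\sigma_v^z,\qquad F:=\sqrt n\,G.
$$

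Let $\mathbb P$ and $\mathbb E$ refer to the uniform distribution on configurations. We fix a small absolute constant $\delta_0\le1$ and take $n$ large.

*The range $n^{-C_0}\le\delta\le\delta_0$.* Here $\Delta=\delta$. We take a mean-field antiferromagnet in a weak field:

$$
H=\frac\delta h\,(G-a)^2,\qquad h:=\max(\delta,n^{-1/2}),\qquad a:=\tfrac12\sqrt{\log(1/h)}.
$$

It is $(2,4)$-local once its constant term is distributed evenly over the spins.

The values of $G$ are spaced by $2/\sqrt n$, and each has probability at most $Cn^{-1/2}$. By Stirling's formula, each value with $|G|\le a+1$ has probability at least $cn^{-1/2}e^{-a^2}=cn^{-1/2}h^{1/4}$. The cell $(0,\delta]$ corresponds to $0<|G-a|\le\sqrt h$, so

$$
2^{-n}\mathcal W(\delta)\ge ch^{3/4}.
$$

A cell containing a configuration with $|G-a|\ge2$ confines $G$ to two intervals of length at most $h$. Such a cell has $U\ge0$, and hence $2^{-n}\mathcal W(U)\le Ch$. For small $\delta_0$, every most probable shell therefore lies within $|G-a|<2$.

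Because $H\ge0$, Jensen's inequality bounds the relative entropy of the Gibbs distribution with respect to $\mathbb P$ by $\beta\,\mathbb EH\le(1+a^2)/16$. The same relative entropy is at least $\langle G\rangle_\beta^2/2$, because $\mathbb Ee^{\lambda G}\le e^{\lambda^2/2}$. For small $\delta_0$ we have $a\ge8$, so $\langle G\rangle_\beta\le a/2$. Since $\log(1/h)\ge\log(1/\delta)/(2C_0)$, we conclude that

$$
\varepsilon\ge\frac{a/2-2}{\sqrt n}\ge c\,r_n(\delta).
$$

*The range $\delta\ge\delta_0$.* Take $H=\delta_0G/10$. Hoeffding's inequality gives $\mathbb P(|H|\ge j\delta)\le2e^{-50j^2}$. Since $\beta\delta\le1$ and $2^{-n}\mathcal W(0)\ge0.49$, the maximizer is $U=0$ or $U=\delta$. If $\Delta>\delta$, then $\beta\delta=1$ and $2^{-n}\mathcal W(\delta)\le1/(2e)$, so $U=0$.

In every case the shell is $(-\Delta,0]$ or $(0,\Delta]$. The variable $G$ does not change sign there, and the shell contains all configurations of that sign with $1\le|G|\le2$. By the central limit theorem, $|\langle G\rangle_{U,\Delta}|\ge0.1$. Since $|\langle G\rangle_\beta|\le\beta\delta_0/10\le0.01$, we obtain $\varepsilon\ge0.09/\sqrt n\ge c\,r_n(\delta)$. $\square$

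## 4. Summary and future perspectives

We have determined the worst-case error of ensemble equivalence on the most probable shell at high temperature, up to constant factors. The bound of [1] is sharp for polynomially and exponentially small widths. At fixed width it can be improved by a factor $\sqrt{\log n}$ and no more. Our threshold $\beta_0$ depends on the local dimension, and we do not claim that it reaches the value $1/(8e^3gk)$ stated in [1].

The dependence on $\Delta$ is a property of the most probable shell. Suppose instead that $\Delta\le1/\beta$ and that a grid cell is drawn at random with its Gibbs probability. Boltzmann weights within a cell differ by at most a factor $e$, so at high temperature (2) gives

$$
\mathbb E\,\mathcal R^2\le e\,\langle\tilde F^2\rangle_\beta/n^2=O(1/n)
$$

at every width. Theorem 1 thus shows that the most probable shell can be much less thermal than a typical one.

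Three questions remain open.

First, our chain is not translation invariant, and a better rate may hold for translation-invariant short-range systems.

Second, our examples are tuned to $\Delta$. We do not know whether one chain can attain the worst case at all small widths simultaneously.

Third, Theorem 3 gives no information at exponentially small widths. It would be interesting to decide whether its term $t^3\log n$ can be replaced by $t$.

## 5. Proof of Theorem 1

The construction uses two known tools. One is the design of XX chains from spectral data, familiar from perfect state transfer [12]. The other is averaging over a periodic evolution, as in the theory of eigenvalue clusters [13].

### 5.1. Construction of the chain

Let $\omega_1,\dots,\omega_N\in[-1,1]$ be distinct, and let $w_1,\dots,w_N$ be positive weights of sum one. Consider multiplication by $\omega$ in the basis of orthonormal polynomials of this measure. It is a real symmetric tridiagonal matrix $J$ whose entries have modulus at most one. Its eigenvalues are $\omega_j$, and its normalized eigenvectors have first components $\sqrt{w_j}$.

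With $\hat n_i=(1+\sigma_i^z)/2$, define

$$
H_J=\sum_iJ_{ii}\hat n_i+\sum_iJ_{i,i+1}\big(\sigma_i^+\sigma_{i+1}^-+\sigma_i^-\sigma_{i+1}^+\big).
$$

The Jordan–Wigner transformation gives fermionic modes $a_j$ such that

$$
H_J=\sum_j\omega_ja_j^\dagger a_j,\qquad
\hat n_1=\sum_{j,j'}\sqrt{w_jw_{j'}}\,a_j^\dagger a_{j'},\qquad
\sum_i\hat n_i=\sum_ja_j^\dagger a_j.\tag{5}
$$

Put $N=\lfloor n/2\rfloor$ and $K=N-1$. We use two segments of this type.

* The left segment has $N$ spins, with $\omega_j=(2j-N-1)/(2N)$ and $w_j=1/N$. This measure is symmetric, so $J_{ii}=0$.
* The right segment has $K$ spins, with $\omega'_l=l/K$ and $w'_l=2\cdot3^{-l}/(1-3^{-K})$.

We place the segments so that their first spins are neighbors. The one or two remaining spins are left free. They multiply all degeneracies by the same factor, and we ignore them for now.

Let $H_0$ be the sum of the two segment Hamiltonians, and define

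$$
H=H_0+\eta B,\qquad B=\Big(\hat n_1^L-\frac MN\Big)\hat n_1^R,\qquad\eta=\frac{\sqrt\Delta}{3n},\qquad F=\sum_{i=1}^N\hat n_i^L.
$$

The integer $M\in[0,N]$ will be chosen below. The Hamiltonian is $(2,4)$-local, it commutes with $F$, and $\|B\|\le1$.

We also fix the parameters

$$
p:=\frac1{1+e^{\beta_*}},\qquad\kappa:=\frac p5,\qquad C_0:=\frac8\kappa,\qquad L:=\min\{\log(1/\Delta),n\}.
$$

For large $n$ we have $\delta=\Delta$ and $\kappa L\ge8\log n$. Moreover, $\sqrt{L/n}$ and $r_n(\Delta)$ agree up to a constant factor.

### 5.2. The spectrum

The eigenstates of $H_0$ are labelled by mode occupations $x\in\{0,1\}^N$ and $y\in\{0,1\}^K$. Their energies are

$$
E_0(x,y)=\sum_j\omega_jx_j+\sum_l\omega'_ly_l\in\gamma\mathbb Z,\qquad\gamma:=\frac1{2NK}\ge\frac2{n^2}.
$$

Write $|x|=\sum_jx_j$ and $Y(y)=\sum_lw'_ly_l\in[0,1]$.

**Lemma 2.** *A joint eigenbasis of $H$ and $F$ can be labelled by $(x,y)$ so that $F=|x|$ and*

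$$
\Big|E(x,y)-E_0(x,y)-\eta\,\frac{|x|-M}N\,Y(y)\Big|\le\Delta.\tag{6}
$$

*Proof.* The operator $B(u)=e^{iuH_0}Be^{-iuH_0}$ has period $T=2\pi/\gamma\le\pi n^2$. By (5), its frequencies are

$$
\frac{j-j'}N+\frac{l-l'}K,\qquad|j-j'|<N,\quad|l-l'|<K.
$$

Since $N$ and $K$ are coprime, such a frequency vanishes only when $j=j'$ and $l=l'$. The average $\bar B=T^{-1}\int_0^TB(u)\,du$ is therefore diagonal in the occupation basis, with eigenvalues $(|x|-M)Y(y)/N$.

Set $A=T^{-1}\int_0^TuB(u)\,du$. Then $\|A\|\le T/2$, and integration by parts gives $i[H_0,A]=B-\bar B$. Taylor's formula yields

$$
\big\|e^{i\eta A}He^{-i\eta A}-H_0-\eta\bar B\big\|
\le\frac{\eta^2}2\big\|[A,B-\bar B]\big\|+\eta^2\big\|[A,B]\big\|
\le2\eta^2T\le\Delta .
$$

All these operators commute with $F$. Weyl's eigenvalue inequality, applied in each eigenspace of $F$, proves (6). $\square$

The uniform weights $w_j=1/N$ have turned a local bond into a coupling to the total magnetization of the left segment. The resulting splitting vanishes when $|x|=M$.

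### 5.3. Weight of the other sectors

Let $\mu(x,y)=e^{-\beta E_0(x,y)}/Z_0$ be the Gibbs distribution of $H_0$. It does not depend on $M$. Under $\mu$ the occupations are independent, and each takes either value with probability at least $p$.

For real $U$, let $\mathcal S_U$ be the set of labels with $E(x,y)\in(U-\Delta,U]$. By (6), every such label satisfies

$$
|E_0-U|\le\eta+2\Delta<\gamma/2 .
$$

Thus $E_0$ is constant on $\mathcal S_U$. In particular, the micro-canonical distribution is exactly $\mu(\,\cdot\mid\mathcal S_U)$, and

$$
e^{-\beta_*}\mu(\mathcal S_U)\le\mathcal W(U)/Z_0\le e^{\beta_*}\mu(\mathcal S_U).\tag{7}
$$

Fix $x$ with $|x|\ne M$, and suppose that $(x,y)$ and $(x,y')$ both belong to $\mathcal S_U$. By (6),

$$
|Y(y)-Y(y')|\le3N\Delta/\eta\le5n^2\sqrt\Delta\le\Delta^{1/4}.
$$

If $y$ and $y'$ first differ at position $l$, then

$$
|Y(y)-Y(y')|\ge w'_l-\sum_{l'>l}w'_{l'}\ge3^{-l}.
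$$

Since $(\log3)/5<1/4$, the strings $y$ and $y'$ must agree in their first $\lfloor L/5\rfloor\le K$ positions. Averaging over $x$, we find for every $U$ that

$$
\mu\big(\mathcal S_U\cap\{|x|\ne M\}\big)\le(1-p)^{\lfloor L/5\rfloor}\le2e^{-\kappa L}.\tag{8}
$$

### 5.4. Choice of the exceptional sector

Let $\psi(\theta)=\log\mu(e^{\theta|x|})$. The symmetry of the $\omega_j$ gives $\psi'(0)=N/2$, and independence gives $cN\le\psi''\le N/4$ on $[0,1]$. For $\theta=\sqrt{\kappa L/N}\le1$, it follows that

$$
\psi'(\theta)\ge N/2+c\sqrt{nL},\qquad\theta\psi'(\theta)-\psi(\theta)\le\kappa L/8 .
$$

Consider the event that $|x|$ is within $\sqrt N$ of $\psi'(\theta)$. By Chebyshev's inequality, it has probability at least $3/4$ under the tilted distribution $e^{\theta|x|-\psi(\theta)}\mu$. For large $n$, its probability under $\mu$ is therefore at least

$$
\tfrac34\exp\big(-\kappa L/8-\sqrt{\kappa L}\big)\ge\tfrac34e^{-\kappa L/4}.
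$$

The pair $(|x|,E_0)$ takes at most $n^4$ values. Hence we can choose $M$ and $E_*$ with

$$
M\ge N/2+c\sqrt{nL},\qquad\mu\big(|x|=M,\ E_0=E_*\big)\ge\tfrac34n^{-4}e^{-\kappa L/4}.\tag{9}
$$

This completes the definition of $H$.

By (6), all states counted in (9) have energies in $[E_*-\Delta,E_*+\Delta]$. This interval meets at most three grid cells. By (7), every most probable shell consequently satisfies

$$
\mu(\mathcal S_U)\ge c\,n^{-4}e^{-\kappa L/4}.
$$

Comparing with (8), the fraction of its states with $F\ne M$ is at most $Cn^4e^{-3\kappa L/4}\le1/n$. Thus $|\langle F\rangle_{U,\Delta}-M|\le1$.

The canonical probabilities of $H$ differ from $\mu$ by factors between $e^{-2\beta(\eta+\Delta)}$ and $e^{2\beta(\eta+\Delta)}$. Therefore $|\langle F\rangle_\beta-N/2|\le1$. Together with (9), this gives $\varepsilon\ge c\sqrt{L/n}$ and proves part (a). The estimate on the canonical average holds at every inverse temperature in $[0,\beta_*]$, so changing the temperature within this range does not remove the discrepancy.

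For part (b), insert one of the free spins, labelled $0$, between the segments. Replace $B$ by

$$
\Big[\sigma_0^z\Big(\hat n_1^L-\frac12\Big)+\frac12-\frac MN\Big]\hat n_1^R .
$$

The sector $\sigma_0^z=1$ is the previous chain. The sector $\sigma_0^z=-1$ is its image under flipping all left spins. This flip preserves $H_0$, because $J_{ii}=0$ in the left segment, and it maps $F$ to $N-F$.

The most probable shells are therefore unchanged. Now $\langle F\rangle_{U,\Delta}=N/2$, while all but a fraction $1/n$ of the states have $F=M$ or $F=N-M$. Hence

$$
\mathcal V\ge(1-1/n)\,(M-N/2)^2/n^2\ge cL/n .
$$

This completes the proof of Theorem 1. $\square$

## Appendix A. Proof of Proposition 1

We use the standard inductive argument for polymer expansions [17]. Put

$$
u_X=e^{r_0(\|h_X\|+\|f_X\|)}-1,
$$

and choose $r_0$ so that $\sum_{X\ni v}u_X\le3^{-k}/2$ for every $v$. For a set of spins $\Lambda$, let $Z_\Lambda=\tau(e^{-zH_\Lambda}e^{wF_\Lambda})$, where only terms supported in $\Lambda$ are kept.

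Expand both exponentials. For a family $\mathcal X$ of distinct supports, let $\zeta(\mathcal X)$ be the sum of the terms in which exactly these supports occur. Then $|\zeta(\mathcal X)|\le\prod_{X\in\mathcal X}u_X$, and $\zeta$ factorizes over the components of $\mathcal X$ that are connected by overlaps. Thus, for $v\in\Lambda$,

$$
Z_\Lambda=Z_{\Lambda\setminus v}+\sum_{\mathcal X}\zeta(\mathcal X)\,Z_{\Lambda\setminus\bigcup\mathcal X},\tag{10}
$$

where the sum runs over connected families in $\Lambda$ that cover $v$.

Let $y_m$ be the maximum over $v$ of $\sum_{\mathcal X}\prod_{X\in\mathcal X}2^ku_X$, summed over connected families with at most $m$ members that cover $v$. After a member $X\ni v$ is removed, the remaining components meet $X$ at distinct spins. Hence

$$
y_{m+1}\le\max_v\sum_{X\ni v}2^ku_X(1+y_m)^k .
$$

Starting from $y_0=0$, we obtain $y_m\le1/2$ for all $m$.

We now show by induction on $|\Lambda|$ that $|Z_\Lambda/Z_{\Lambda\setminus v}-1|\le1/2$. The induction hypothesis gives $|Z_{\Lambda\setminus\bigcup\mathcal X}/Z_{\Lambda\setminus v}|\le2^{k|\mathcal X|}$, so the claim follows from (10) and $y_m\le1/2$. Therefore $\Omega$ is a sum of $n$ analytic logarithms, each of modulus at most $\log2$. $\square$

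## Appendix B. Proof of Proposition 2

*Reduction to independent variables.* Put $m=d^2-1$. Choose traceless Hermitian one-spin operators $e_1,\dots,e_m$ with $\tau(e_ae_b=0)$ for $a\ne b$ understood as $\tau(e_ae_b)=0$, and $\tau(e_a^2)=1$. They satisfy $\|e_a\|\le\sqrt d$. Expand

$$
H-\tau(H)=\sum_{0<|S|\le k}\ \sum_{a\in\{1,\dots,m\}^S}c_{S,a}\bigotimes_{v\in S}e_{a_v}.
$$

Then $\sum c_{S,a}^2=s^2$ and $\sum_{S\ni v}\sum_a|c_{S,a}|\le d^{2k}g$.

Choose an index $a_v$ independently and uniformly for each spin, and set

$$
H^a=\sum_Sm^{|S|}c_{S,a|_S}\bigotimes_{v\in S}e_{a_v}.
$$

The average of $H^a$ is $H-\tau(H)$, and the average of $\tau((H^a)^2)$ is at most $m^ks^2$. Since $A\mapsto\log\tau(e^A)$ is convex, it suffices to prove $\log\tau(e^{xH^a})\le Cx^2\tau((H^a)^2)$ for each $a$.

For fixed $a$, the operators $e_{a_v}$ commute. Under $\tau$ they are independent random variables $X_v$ with mean zero, variance one and $|X_v|\le\sqrt d$. Thus $H^a=P(X)$ for a multilinear polynomial $P$ of mean zero and degree at most $k$. Its Hessian has absolute row sums at most $C$, and hence operator norm at most $C$. The function $\Gamma=|\nabla P|^2$ satisfies $\mathbb E\Gamma\le k\,\mathbb EP^2$.

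*The classical estimate.* For a bounded function $f$ of independent variables, let

$$
V_+(f)=\sum_v\mathbb E'\big(f(X)-f(X^{(v)})\big)_+^2,
$$

where $X^{(v)}$ has $X_v$ replaced by an independent copy $X'_v$, and $\mathbb E'$ averages over that copy. The exponential Efron–Stein inequality ([15], Theorem 2, with $\lambda=1$ and $\theta=1/2$) states that

$$
\log\mathbb Ee^{f-\mathbb Ef}\le\log\mathbb Ee^{2V_+(f)}.\tag{11}
$$

We apply it twice, as in second-order concentration arguments [18].

The vector $\nabla P$ is affine in each $X_v$. Convexity of the squared norm therefore gives

$$
\Gamma(X)-\Gamma(X^{(v)})\le2(X_v-X_v')\,\big(\nabla^2P(X)\,\nabla P(X)\big)_v .
$$

Consequently $V_+(\Gamma)\le C_2\Gamma$. Let $\chi(b)=\log\mathbb Ee^{b\Gamma}$. For $0\le b\le1/(4C_2)$, (11) and the convexity of $\chi$ give

$$
\chi(b)\le b\,\mathbb E\Gamma+\chi(2C_2b^2)\le b\,\mathbb E\Gamma+\chi(b)/2 .
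$$

Thus $\chi(b)\le2b\,\mathbb E\Gamma$. Since $V_+(xP)\le4dx^2\Gamma$, another application of (11) yields, for small $|x|$,

$$
\log\mathbb Ee^{xP}\le\chi(8dx^2)\le16dk\,x^2\,\mathbb EP^2.\qquad\square
$$

## Appendix C. Proof of Proposition 3

The Fourier estimate and the use of subset sums below come from Littlewood–Offord theory [19, 20]. We combine them with the fact that, at a maximum of the energy distribution, first differences are controlled by second differences.

Let $\mu\propto e^{-\beta H+\lambda F}$, so that $\pi_\lambda$ is the distribution of $H$ under $\mu$. Distances refer to the graph that joins spins sharing a term of $H$ or $F$. Define

$$
\phi(x)=\frac{\sin^2(x/\delta)}{(x/\delta)^2},\qquad
\Phi_\alpha(u)=\mu\big(\alpha\,\phi(H-u)\big),\qquad q=q(\lambda)=\max_u\Phi_1(u),
$$

where $\alpha$ is a function of the spins. The function $\phi$ is the characteristic function of a probability distribution on $[-2/\delta,2/\delta]$. It is at least $c$ on $[-\delta,\delta]$ and at most $\min(1,\delta^2/x^2)$. Since also $\|H\|\le gn$, we have

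$$
cQ(\lambda)\le q\le CQ(\lambda),\qquad q\ge ce^{-t},\qquad|\Phi_\alpha|\le\|\alpha\|q .
$$

The function $\log q$ is Lipschitz in $\lambda$. Wherever it is differentiable, its derivative is $[\Phi_F(u_*)-\mu(F)\Phi_1(u_*)]/q$, where $u_*$ maximizes $\Phi_1$. It therefore suffices to prove

$$
\big|\Phi_F(u_*)-\mu(F)\Phi_1(u_*)\big|\le Cq\,t^3\log n .\tag{12}
$$

### C.1. Decay of the Fourier transform

Let $A_v$ be the set of changes of $H$ that can result from changing the spin $v$. It is symmetric, has at most $C$ elements, and lies in $[-2g,2g]$. Write $[\theta]$ for the distance from $\theta$ to $2\pi\mathbb Z$, and put

$$
W_v(\xi)=\sum_{a\in A_v}[\xi a]^2,\qquad W=\sum_vW_v .
$$

We claim that if $\alpha$ depends only on the spins in $S$, then

$$
\big|\mu(\alpha e^{i\xi H})\big|\le\|\alpha\|\,e^{|S|-c_1W(\xi)}.\tag{13}
$$

By greedy coloring, there is a set $I$ outside $S$, with mutual distances at least three, such that $\sum_{v\in I}W_v\ge c\sum_{v\notin S}W_v$. Given the spins outside $I$, the function $\alpha$ is constant, and the modulus of the expectation of $e^{i\xi H}$ factorizes over $v\in I$.

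Each factor is at most one and depends only on the neighbors of $v$. Conditional probabilities are bounded below, so the factor is at most $1-cW_v$ for some configuration of these neighbors. The neighborhoods are disjoint, and each takes this configuration with conditional probability at least $c$, given all other spins. The left side of (13) is therefore at most $\|\alpha\|\prod_{v\in I}(1-cW_v)$. Since $W_v\le C$, (13) follows for small $c_1$.

### C.2. The relevant frequencies

Define

$$
\mathcal B=\{\xi:|\xi|\le2/\delta,\ c_1W(\xi)\le2t\},\qquad m_v=\max_{a\in A_v}\sup_{\xi\in\mathcal B}[\xi a].
$$

We prove that

$$
\sum_vm_v^2\le Ct^3\log n .\tag{14}
$$

List the elements of all the sets $A_v$, with multiplicity. Call a sublist *separated* if its subset sums differ pairwise by more than $\delta/n$. All subset sums lie in an interval of length $Cn$. A separated sublist of size $j$ thus satisfies $2^j\le1+Cn^2/\delta$, so its size is at most some $\ell\le Ct$.

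Remove maximal separated sublists $\mathcal A_1,\mathcal A_2,\dots$ successively, until only elements with $|a|\le\delta/n$ remain. These last elements satisfy $[\xi a]\le2/n$ on $\mathcal B$.

Let $a\in\mathcal A_{j+1}$ with $j\ge1$. By maximality, for every $i\le j$ the number $a$ is within $\delta/n$ of a combination of $\mathcal A_i$ with coefficients in $\{0,\pm1\}$. For $\xi\in\mathcal B$, one of these $j$ disjoint sublists contributes at most $Ct/j$ to $W(\xi)$. The Cauchy–Schwarz inequality then gives

$$
[\xi a]\le2/n+\sqrt{C\ell t/j}.
$$

Summing the squares over the whole list yields $\sum_vm_v^2\le C\ell+C\ell^2t\sum_{j\le Cn}1/j+C/n$, which proves (14).

### C.3. Second differences

Write $\nabla_a\Phi(u)=\Phi(u+a)-\Phi(u)$. For $a\in A_v$, $a'\in A_{v'}$ and $\alpha$ supported in $S$, we claim that

$$
\sup_u|\nabla_a\nabla_{a'}\Phi_\alpha(u)|\le C\|\alpha\|e^{|S|}\big(m_vm_{v'}q+e^{-2t}\big).\tag{15}
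$$

For each $m\in[0,\pi]$ there is a Fourier series $\sum_jb_je^{ij\theta}$ that equals $e^{i\theta}-1$ when $[\theta]\le m$ and satisfies $\sum_j|b_j|\le Cm$. This is immediate for $m=0$ and $m\ge1$. Otherwise, multiply $e^{i\theta}-1$ by a smooth cutoff on the scale $m$. The resulting coefficients obey $|b_j|\le C\min(m^2,j^{-2})$.

Take $m=m_v$ and replace $\nabla_a$ by the operator $\Phi\mapsto\sum_jb_j\Phi(\cdot+ja)$. Do the same for $a'$. After these replacements, the left side of (15) is at most $Cm_vm_{v'}\|\alpha\|q$. The replacements change the Fourier multiplier by a bounded amount, and they do not change it on $\mathcal B$. By (13), the error is at most $C\|\alpha\|e^{|S|-2t}$. This proves (15).

### C.4. Expansion in energy shifts

Fix a spin $i$. A *piece* is a function $\alpha$ together with a set $S$ containing its support and a radius $r$, such that $S$ lies in the ball of radius $r$ around $i$. Its weight is

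$$
\operatorname{wt}(\alpha)=\|\alpha\|\,4^{|S|}(2D)^r.
$$

For small $\beta_1$, every piece has an expansion

$$
\Phi_\alpha=\mu(\alpha)\Phi_1+\sum_\nu\nabla_{a_\nu}\Phi_{\alpha_\nu},\qquad
\sum_\nu\operatorname{wt}(\alpha_\nu)\le C\operatorname{wt}(\alpha).\tag{16}
$$

Here $a_\nu\in A_{v_\nu}$ for a spin $v_\nu$ in the ball of $\alpha_\nu$, and the radius of $\alpha_\nu$ is at least that of $\alpha$.

To prove (16), let $P_v$ resample the spin $v$ from its conditional distribution under $\mu$, and let $E_v$ resample it uniformly. Then $\|(P_v-E_v)\alpha\|\le C\beta_1\|\alpha\|$. For $v\in S$, write

$$
\alpha=(1-P_v)\alpha+E_v\alpha+(P_v-E_v)\alpha .
$$

The second term loses the spin $v$, so its weight is at most $\operatorname{wt}(\alpha)/4$. The third gains at most $D$ spins and one unit of radius. Its weight is also at most $\operatorname{wt}(\alpha)/4$ if $\beta_1$ is small.

Repeat this decomposition on the last two terms, stopping at constants. We obtain $\alpha$ as a constant plus a sum of terms $(1-P_v)\alpha'$, where the pieces $\alpha'$ have total weight at most $2\operatorname{wt}(\alpha)$. These terms have mean zero, so the constant is $\mu(\alpha)$.

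Let $p_{v,a}$ be the probability that resampling $v$ changes $H$ by $a$. It is a function of $v$ and its neighbors. Since $P_v$ is self-adjoint with respect to $\mu$,

$$
\Phi_{(1-P_v)\alpha'}=-\sum_{a\in A_v}\nabla_{-a}\Phi_{\alpha'p_{v,a}}.
$$

Multiplication by $p_{v,a}$ increases the weight by at most a constant factor. This proves (16).

### C.5. Completion of the proof

For each term $f_X$, choose a spin $i\in X$ and regard $f_X$ as a piece of radius one. Apply (16), and then apply it again to each $\alpha_\nu$:

$$
\Phi_{f_X}-\mu(f_X)\Phi_1=\sum_\nu\mu(\alpha_\nu)\nabla_{a_\nu}\Phi_1+\sum_{\nu,\nu'}\nabla_{a_\nu}\nabla_{a_{\nu\nu'}}\Phi_{\alpha_{\nu\nu'}}.
$$

Because $u_*$ maximizes $\Phi_1$,

$$
|\nabla_a\Phi_1(u_*)|\le2\Phi_1(u_*)-\Phi_1(u_*+a)-\Phi_1(u_*-a)=\nabla_a\nabla_{-a}\Phi_1(u_*).
$$

Thus (15) applies to both sums at $u_*$. In each term, the relevant spins $v,v'$ lie in the ball of the last piece. Hence $m_vm_{v'}$ is at most the sum of the squares $m^2$ over that ball. The factor $(2D)^r$ in the weight now gives

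$$
\big|\Phi_{f_X}(u_*)-\mu(f_X)\Phi_1(u_*)\big|
\le C\|f_X\|\Big(q\sum_v(2D)^{-\operatorname{dist}(i,v)}m_v^2+e^{-2t}\Big).
$$

Finally, $\sum_{X\ni i}\|f_X\|\le g$ and $\sum_i(2D)^{-\operatorname{dist}(i,v)}\le2$. Summing over $X$ bounds the left side of (12) by $C(q\sum_vm_v^2+ne^{-2t})$. Since $ne^{-2t}\le e^{-t}\le Cq$, inequality (14) proves (12). $\square$
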